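# Synthesis of Distributed Run-To-Completion Controllers: The Decidable Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In run-to-completion (RTC) control, a controller and its environment alternate finite bursts of actions of unbounded length. The model was proposed for systems whose components communicate in order to answer a stimulus, yet its synthesis procedure returns a single central controller. We determine exactly when the components themselves can be synthesised. Plants are finite and deterministic, and goals are given in linear temporal logic. All components observe the changes of turn. During the controller's turn they exchange any number of messages over instantaneous one-way links, and neither the plant nor the goal constrains these messages. For a fixed architecture, the existence of a finite-state solution is decidable if and only if the architecture has no *information fork*, no *action fork* and no *sensor fork*. We also give the exact criterion for components with unbounded memory. The two criteria differ: on some fully connected architectures, the existence of a solution is decidable and the existence of a finite-state solution is not.

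## I. Introduction

In the standard control problem for discrete event systems, the environment wins every race against the controller. Abd Alrahman, Braberman, D'Ippolito, Piterman and Uchitel [1] introduced *run-to-completion* (RTC) control to remove this asymmetry. Each side may perform a finite sequence of actions without interruption, and no bound on its length is fixed in advance. Their intended application is to componentized systems, in which a stimulus propagates through several subsystems before the response is complete.

The controller constructed in [1] observes every event and issues every command. In a componentized system, each part observes some events, issues some commands and talks to some neighbours. This paper asks for which architectures such parts can be synthesised under RTC semantics.

For synchronous systems, decidability is governed by whether the components can be ordered by their information [2]–[4]. Under RTC this condition remains necessary, but it is not sufficient. We show that finite-state synthesis has exactly three obstacles.

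- An *information fork*: two acting components can learn about incomparable sets of events.
- An *action fork*: two components issue commands whose order matters, and neither can signal the other.
- A *sensor fork*: an acting component can learn about several kinds of events of one subsystem, but no single component reporting to it monitors all of them.

Any one of these makes synthesis undecidable, even for the goal *true*. In their absence, synthesis is decidable for all linear temporal goals, and finite memory suffices. For components with unbounded memory, the sensor fork is replaced by a narrower obstacle, the *order fork*. These results hold for deterministic plants and for the communication model of Sect. IV, where changes of turn are public and internal messages are unconstrained.

The hardest case is a sensor fork with overlapping sensors. If every pair of events is monitored by some sensor, the sensors jointly determine the whole burst, and no information is lost. We show that information can nevertheless be hidden from all *finite-state* sensors but one, by encoding it in iterated commutators.

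The paper is organised as follows. Sect. II gives background and Sect. III an example. Sect. IV defines the problem, and Sect. V returns to the example. Sect. VI presents the results, and Sect. VII concludes and discusses related work. The Appendix proves the two classification theorems.

## II. Background

### A. Transition Systems and Goals

A *plant* $E$ is a finite deterministic labelled transition system (LTS) with state set $S$. Its alphabet is $U\uplus C$, the uncontrollable and the controllable actions. We write $s\cdot w$ for the state reached from $s$ by the word $w$, which may be undefined. Parallel composition $\|$ synchronises on shared actions.

A *goal* $\varphi$ is a formula of fluent linear temporal logic over $U\uplus C$ [5]. Its truth depends only on the sequence of actions. The sequences violating it are recognised by a nondeterministic Büchi automaton with $2^{O(|\varphi|)}$ states.

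### B. RTC Control

**Definition II.1** *(RTC Control [1]).* A finite LTS $M$ is an RTC solution for $(E,\varphi)$ if the following hold.

- $E\|M$ is deadlock free.
- In every reachable state, $M$ enables only controllable actions that $E$ enables. If the state of $M$ is the source or the target of an uncontrollable transition, then $M$ enables all uncontrollable actions that $E$ enables.
- Every execution satisfies $\psi_c\wedge(\psi_e\to\varphi)$, where $\psi_c=\Box\Diamond(u\vee pass_E)$ and $\psi_e=\Box\Diamond(c\vee pass_M)$.

Here $u$ and $c$ say that an uncontrollable, respectively controllable, action occurs. The proposition $pass_E$ says that $E$ enables no uncontrollable action, and $pass_M$ that $M$ enables no controllable action.

The *yield* LTS $Y$ of [1] has one state for the turn of each side and permits only that side's actions. The action $\gamma_E$ ends the environment's turn, and $\gamma_C$ ends the controller's turn. We start $Y$ in the controller's turn.

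### C. Results Used

- **(F1)** A two-way alternating parity tree automaton, which may also stay at a node, can be translated into a nondeterministic one with exponentially many states and polynomially many priorities [6].
- **(F2)** Emptiness of a nondeterministic parity tree automaton of size $N$ with $r$ priorities is decidable in time $N^{O(r)}$. If its language is nonempty, it effectively contains a tree whose labelling is computed by a finite automaton [7].
- **(F3)** Let a dependence relation on letters be covered by cliques. Two words are equal up to swaps of adjacent independent letters iff their projections on each of these cliques agree [8].
- **(F4)** For disjoint alphabets $A_1,A_2$, every rational relation $R\subseteq A_1^*\times A_2^*$ is effectively of the form $\{(w|A_1,\,w|A_2): w\in\Lambda\}$ with $\Lambda$ regular, where $|$ denotes projection. It is undecidable whether $R=A_1^*\times A_2^*$ [9].
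- **(F5)** It is undecidable whether a set of Wang tiles can tile the plane [10], and whether it can do so periodically in both directions [11].

## III. Motivating Example

Consider the surveying UAV of [1], now built from four components. A navigation sensor monitors $\mathsf{arrive}$. A battery sensor monitors $\mathsf{lowBat}$ and $\mathsf{criticalBat}$. A camera controls $\mathsf{takePicture}$, and a flight unit controls the remaining commands, including $\mathsf{go}$. Both sensors report to the flight unit, and the navigation sensor also reports to the camera.

The flight unit can know everything that the camera knows, so information is ordered as in the decidable synchronous architectures. Two difficulties remain.

First, a picture must be taken before the UAV leaves. Both units may know this, but without a link between them their commands race within the turn.

Second, the environment also runs to completion. It may produce an arrival and a battery alert in one burst. Each sensor then sees its own part, and neither sees the order.

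## IV. Problem Statement

We group the uncontrollable actions into *ports*. An architecture records who monitors each port, who can signal whom, and which orders may matter.

**Definition IV.1** *(Architecture).* An architecture consists of:

- a finite set $P$ of components, with directed *links* between distinct components;
- a nonempty set $Q\subseteq P$ of *actuators*;
- a finite nonempty set $K$ of ports, and a set $K_p\subseteq K$ monitored by each $p\in P$;
- a reflexive and symmetric *dependence* relation $D\subseteq K^2\cup Q^2$.

**Definition IV.2** *(Instance).* An instance is a plant $E$ and a goal $\varphi$, together with partitions $U=\biguplus_{a\in K}U_a$ and $C=\biguplus_{q\in Q}C_q$, whose parts may be empty.

Two uncontrollable actions are *independent* if their ports are unrelated by $D$. Two controllable actions are independent if their actuators are unrelated by $D$. No other pairs are independent. Write $w\sim w'$ if the words differ by swaps of adjacent independent actions. An instance must respect $D$:

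- $s\cdot\ell\ell'=s\cdot\ell'\ell$ for all states $s$ and independent $\ell,\ell'$, where both sides may be undefined;
- $\varphi$ has the same truth value on infinite words $w_0w_1\cdots$ and $w'_0w'_1\cdots$ whenever $w_t\sim w'_t$ for all $t$.

If $D=K^2\cup Q^2$, these conditions are vacuous. A smaller $D$ expresses that parts of the plant run in parallel.

A *network* chooses a finite set of fresh message actions for each link, and a deterministic LTS $M_p$ with countably many states for each component. The *outputs* of $M_p$ are the messages on its outgoing links and, if $p\in Q$, the actions in $C_p$. Its *inputs* are the actions of the ports in $K_p$, the messages on its incoming links, $\gamma_E$ and $\gamma_C$. Every input is enabled in every state. The network is *finite* if every $M_p$ is finite.

The *closed system* is the parallel composition of $E$, $Y$ and all $M_p$, with two conventions. Messages occur only in the controller's turn, and $\gamma_C$ occurs only when no component enables an output. The choice among enabled actions is adversarial. In particular, the environment may end its turn at any time.

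**Definition IV.3** *(Distributed RTC Control).* A network is a *solution* if its closed system satisfies the following.

- **(R1)** During a controller turn, every controllable action enabled by its actuator is enabled by $E$.
- **(R2)** Every controller turn is finite.
- **(R3)** A controller turn contains a controllable action if it starts in a plant state that enables no uncontrollable action.
- **(R4)** In every execution with infinitely many turns and infinitely many plant actions, the plant actions satisfy $\varphi$.

This definition extends that of [1].

**Proposition IV.1.** Let the architecture consist of one actuator that monitors every port. An instance has a finite solution iff it has an RTC solution.

*Proof.* Given an RTC solution $M$, the component tracks a run of $E\|M$. At the start of its turn, it performs a controllable action if $M$ enables one. It continues as long as $M$ blocks an uncontrollable action enabled by $E$. In such states $M$ enables a controllable action, by legality and deadlock freedom.

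Legality gives (R1), and an infinite turn would violate $\psi_c$. If the turn is empty, deadlock freedom gives an enabled uncontrollable action, and hence (R3). In every case $M$ blocks nothing during the environment's turn. Each controller turn witnesses $c$ or $pass_M$, so the executions in (R4) satisfy $\psi_e$ and therefore $\varphi$.

Conversely, restrict a finite solution to at most one output per state. Let $M$ track it together with $E$. At each point of an environment turn, $M$ computes the burst that would follow $\gamma_E$.

- If this burst is empty, $M$ simulates the empty turn and enables the uncontrollable actions of $E$. There is one, by (R3).
- Otherwise, $M$ enables both these actions and the first action of the burst.

Once a burst starts, $M$ performs it without interruption. Directly afterwards, it enables only the uncontrollable actions if $E$ has any, and otherwise it proceeds as above. Initially, $M$ performs the first burst in the same way.

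This $M$ is legal and deadlock free, and it satisfies $\psi_c$. An execution satisfying $\psi_e$ simulates infinitely many turns, so it satisfies $\varphi$ by (R4). ∎

A component $r$ is *upstream* of $p$ if a possibly empty path of links leads from $r$ to $p$. Let $\mathrm{Up}(p)$ be the set of these components. The *view* of $p$ is
$$V_p=\bigcup_{r\in \mathrm{Up}(p)}K_r .$$
A set $X$ of ports is *covered at* $p$ if $X\subseteq K_r$ for a single $r\in\mathrm{Up}(p)$.

A *subsystem* is a connected component of the graph $(K,D)$. For $V\subseteq K$, let $D[V]$ consist of the pairs in $V^2$ that are joined by a $D$-path with no inner port in $V$.

**Definition IV.4** *(Forks).*

1. An *information fork* is a pair of actuators whose views are incomparable under inclusion.
2. An *action fork* is a pair of dependent actuators, neither of which is upstream of the other.
3. A *sensor fork* is an actuator $q$ and a subsystem $J$ such that $V_q\cap J$ is not covered at $q$.
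4. An *order fork* consists of actuators $p,q$, possibly equal, with $V_p\subseteq V_q$, and a pair $(a,b)\in D[V_p]$ such that $\{a,b\}$ is not covered at $q$.

All four conditions can be checked in polynomial time. Every order fork gives a sensor fork.

## V. Example Revisited

The UAV has two ports, navigation and battery. Its two actuators are dependent, because the order of $\mathsf{go}$ and $\mathsf{takePicture}$ matters. Their views are nested, but they form an action fork. By Theorem VI.1 below, no algorithm handles all instances on this architecture.

A link between the camera and the flight unit, in either direction, removes the action fork. If the two ports are independent, no fork remains, and synthesis is decidable. If missions may depend on the order of arrivals and alerts, the ports are dependent and there is a sensor fork. It disappears if the navigation sensor also monitors the battery.

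Now add a third port, for weather alerts, and let all ports be dependent. A designer might install three sensors, one for each pair of ports, and link all components to each other. Every burst can then be reconstructed from the sensors' observations, and there is no order fork. There is still a sensor fork, because no component monitors all three ports.

## VI. Analysis

Fix an architecture, and let $k$ be the number of distinct views of its actuators.

**Theorem VI.1** *(Finite-State Components).* The existence of a finite solution is decidable iff the architecture has no information fork, no action fork and no sensor fork.

In that case it is decidable in $(k+1)$-fold exponential time, and every solvable instance has a finite solution, which can be constructed. Otherwise it is undecidable already for $\varphi=\mathit{true}$.

**Theorem VI.2** *(Unbounded Memory).* The existence of a solution is decidable iff the architecture has no information fork, no action fork and no order fork.

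In that case it is decidable in $(k+1)$-fold exponential time, and programs for the components can be constructed. Otherwise it is undecidable already for $\varphi=\mathit{true}$.

Both theorems are proved in the Appendix. The gap between them rests on a result about finite-state observers, which we prove here.

Let $\pi_i$ delete the $i$-th coordinate of every letter of a word over $\Omega^d$. Observer $i$ reads $\pi_i(w)$, so it sees all tracks except one. Call $L_0,L_1\subseteq(\Omega^d)^*$ *separable* if there are morphisms $\mu_1,\dots,\mu_d$ into finite monoids such that
$$w\mapsto\big(\mu_1(\pi_1w),\dots,\mu_d(\pi_dw)\big)$$
takes disjoint sets of values on $L_0$ and $L_1$.

**Theorem VI.3** *(Overlapping Observers).* For every fixed $d\ge2$, it is undecidable, given $\Omega$ and regular $L_0,L_1\subseteq(\Omega^d)^*$, whether they are separable.

For $d=2$ this is recognizable separability of automatic relations [12]–[14], and no novelty is claimed for that case. The new ingredient is Step 3 below, which handles arbitrarily large overlap.

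*Proof.* **Step 1: two observers with disjoint alphabets.** Call rational relations $R_0,R_1\subseteq A_1^*\times A_2^*$ separable if their images under $\nu_1\times\nu_2$ are disjoint for some morphisms $\nu_1,\nu_2$ into finite monoids. We first show that this is undecidable.

Take a deterministic Turing machine whose run on the empty input has configurations $\rho_0,\rho_1,\dots$. Put $x_j=\rho_0\#\cdots\rho_{j-1}\#$. Over two copies of the same alphabet, let $R_0$ be the identity. Let $R_1$ consist of the pairs
$$(c_1\#\cdots c_n\#,\ \ \rho_0\#c_1'\#\cdots c_n'\#\,t),$$
where $n\ge0$, each $c_i'$ is the successor of the configuration $c_i$, and $t$ is any word. Both relations are rational.

Suppose the machine halts. Let $\chi(x)$ be the largest $j$ such that $x_j$ is a prefix of $x$. It depends on a bounded prefix of $x$, so a morphism into a finite monoid determines it. Every $(x,y)\in R_1$ has $\chi(y)>\chi(x)$. Hence the relations are separable.

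Suppose the machine does not halt. For any $\nu_2$ there are $i<j$ with $\nu_2(x_i)=\nu_2(x_j)$. Then $(x_i,x_i)\in R_0$ and $(x_i,x_j)\in R_1$ have the same image, so the relations are not separable.

**Step 2: the reduction.** Given $R_0,R_1$, let $\Lambda_0,\Lambda_1$ be the regular languages from (F4). Choose an alternating group $H$ of degree at least five, large enough to identify $A_1\uplus A_2$ with a subset of $H\setminus\{1\}$. Thus $[H,H]=H$. Let $\Omega=H\uplus\{*\}$ and $\sharp=(*,\dots,*)$.

For $z\in(H^d)^*$, let $\mathrm{val}_i(z)\in H$ be the product of all entries of $\pi_i(z)$, taken letter by letter in coordinate order. A *block* is a word $z\sharp$ of one of three kinds.

| $\mathrm{val}_1(z)$ | $\mathrm{val}_2(z)$ | the block decodes to |
|---|---|---|
| $1$ | $1$ | the empty word |
| $a\in A_1$ | $1$ | $a$ |
| $1$ | $a\in A_2$ | $a$ |

Let $L_b$ be the set of sequences of blocks that decode to a word of $\Lambda_b$. It is effectively regular.

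For $i=1,2$, a finite transducer recovers the $A_i$-projection of the decoded word from $\pi_i(w)$. So if $R_0,R_1$ are separable, then so are $L_0,L_1$. For the converse, let $\mu_1,\dots,\mu_d$ separate $L_0,L_1$, and put $\eta_j=\mu_j\circ\pi_j$.

**Step 3: hiding a letter from all observers but one.** On $(H^d)^*$, define the morphisms $m_j=(\eta_j,\mathrm{val}_j)$ and $m=(m_1,\dots,m_d)$. Let $T$ be the image of $m$, a finite monoid. Let $e$ be an idempotent in its minimal ideal. Then $G=eTe$ is a group with identity $e$.

Each $\mathrm{val}_i$ induces a homomorphism $G\to H$. Each set
$$N_j=\{g\in G: g_j=e_j\}$$
is a normal subgroup, being the kernel of the $j$-th coordinate map.

Fix $i\in\{1,2\}$, $j\ne i$ and $h\in H$. Let $\iota=(1,\dots,1)$, and let $\sigma$ be $\iota$ with its $j$-th entry replaced by $h$. Since $\pi_j\sigma=\pi_j\iota$, the element
$$g=(e\,m(\sigma)\,e)\,(e\,m(\iota)\,e)^{-1}$$
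lies in $N_j$. Moreover $\mathrm{val}_i(g)=h$. Hence $\mathrm{val}_i(N_j)=H$.

If two normal subgroups $N,N'$ both map onto $H$, then so does $N\cap N'$. Indeed, it contains $[N,N']$, whose image is $[H,H]=H$. By induction,
$$\mathrm{val}_i\Big(\bigcap_{j\neq i}N_j\Big)=H .$$

So for each $a\in A_i$ there is a word $z_a$ with $\mathrm{val}_i(z_a)=a$ and $m_j(z_a)=e_j$ for all $j\ne i$. Choose also $z_0$ with $m(z_0)=e$. Then $Z=z_0\sharp$ is a block decoding to the empty word, $Z_a=z_a\sharp$ is a block decoding to $a$, and
$$\eta_j(Z_a)=\eta_j(Z)\qquad\text{for all } a\in A_i \text{ and } j\neq i. \tag{1}$$

**Step 4: hiding positions.** Choose $n\ge1$ such that every $\theta_j=\eta_j(Z)^n$ is idempotent. Define a morphism by
$$\mathrm{enc}(a)=Z^nZ_aZ^{2n-1}.$$
The element $\theta_j$ is neutral on both sides of every $\eta_j(\mathrm{enc}(a))$. By (1), $\eta_j(\mathrm{enc}(a))=\theta_j$ when $a\in A_i$ and $j\ne i$. Therefore
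$$\eta_j(Z^n\mathrm{enc}(w))=\begin{cases}\theta_j\,\eta_j(\mathrm{enc}(w|A_j)) & j=1,2,\\ \theta_j & j\ge3.\end{cases}$$
If $w\in\Lambda_b$, then $Z^n\mathrm{enc}(w)\in L_b$. Hence the morphisms $\nu_j=\eta_j\circ\mathrm{enc}$ on $A_j^*$, for $j=1,2$, separate $R_0$ from $R_1$. ∎

**Corollary VI.1** *(Strongly Connected Networks).* Suppose the links form a strongly connected graph, every port is monitored, and all ports are dependent.

1. The existence of a solution is decidable iff every two ports have a common monitor.
2. The existence of a finite solution is decidable iff one component monitors all ports.

The decidable cases are in 2EXPTIME.

*Proof.* Every view equals $K$, so $k=1$. There is no information fork and no action fork. The two conditions say that there is no order fork and no sensor fork, respectively. ∎

In particular, the three-sensor UAV of Sect. V separates the two problems.

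One motivation for RTC in [1] is that the modeller need not count the steps of a response. The next result says when a sufficient number of commands can be computed at all. It applies to all architectures, including the undecidable ones.

**Corollary VI.2** *(Counting Steps).* The following are equivalent.

1. The architecture has no action fork.
2. There is a computable function $B$ such that every solvable instance $(E,\varphi)$ has a solution performing at most $B(E,\varphi)$ controllable actions per turn.

When they hold, $B$ can be taken doubly exponential.

*Proof.* We use the lemmas of the Appendix. With an action fork, such a bound would reduce the search for the pair $(x,y)$ in Lemma A.6 to a finite search. This contradicts (F4).

Without an action fork, take a solution and its plan $f$ from Lemma A.1. Let each component simulate its original LTS and flood the simulated state at the start of every turn. By (Loc), each component can update its simulated state, and each actuator obtains the value of $f$ for its cluster. A component whose simulation diverges floods a special mark from then on. Shorten the values by Lemma A.2 and execute them by Lemma A.4. ∎

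## VII. Concluding Remarks and Future Directions

For the model of Sect. IV, we have classified the architectures on which distributed RTC synthesis is decidable, for finite and for unbounded memory. The finite-state criterion amounts to three design rules. Nest the views of the actuators. Put a path of links between any two conflicting actuators. Give each actuator a single upstream monitor for the part of each subsystem that it sees.

We have not proved lower bounds matching the running times. The classification also does not cover lossy or changing links, hidden changes of turn, or direct monitoring of another component's commands. These are natural next questions.

### A. Related Works

Distributed synthesis was shown undecidable by Pnueli and Rosner [2]. Finkbeiner and Schewe [3] introduced information forks and classified the synchronous architectures when specifications may constrain internal communication. For external specifications, Gastin, Sznajder and Zeitoun [4] proved that a uniformly well-connected architecture is decidable iff its views are totally ordered. That is the closest classification to ours. Their rounds carry boundedly many input and output values, so our other forks do not arise. Lemma A.3 adapts the automata construction of [2], [15] to bursts, and Lemma A.7 is a tiling version of the argument of [2].

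Schewe and Finkbeiner [16] showed that asynchronous scheduling causes undecidability with two synthesised processes. The action fork is a related effect inside a single turn. Gastin and Sznajder [17] use sender-controlled signals like our messages, and obtain decidability for strongly connected networks under closure conditions on the specification. Recent results for other communication models include [18], [19].

Tripakis [20] and Thistle [21] proved undecidability for decentralized observation and control; see also [22]. The first case of Lemma A.8 is essentially Tripakis's argument. It needs distinct words with the same observations, so it cannot apply when the sensors jointly determine the burst.

Separability for two observers was posed by Barceló, Figueira and Morvan [12]; see [13], [14] for subsequent undecidability results. The padding idea in Step 4 is known from that line of work. The observation pattern of Theorem VI.3 is the number-on-the-forehead pattern of [23]. Commutators that vanish when any one generator is erased are familiar from picture-hanging puzzles [24].

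## Appendix

### A. From Networks to Plans

Fix an order on $P$ that lists the strongly connected components of the link graph one after another, in topological order. Those containing an actuator are the *clusters* $S_1,\dots,S_m$. The members of $S_i$ share a view $V_i$.

The *priority scheduler* always fires the first enabled output, in some fixed order, of the first component that has one. It therefore performs the controllable actions cluster by cluster.

During a controller turn, $\mathrm{Up}(p)$ receives nothing from outside. Whenever the scheduler fires an output of this set, it is the first one enabled in the set. The turn cannot end before the set is silent. This gives the following locality property.

**(Loc)** Under the priority scheduler, the states of $\mathrm{Up}(p)$ at the start of a turn determine the outputs of $\mathrm{Up}(p)$ in that turn and its states at the end.

A *play* is a sequence of finite bursts $c_0,u_1,c_1,u_2,\dots$ with $c_t\in C^*$ and $u_t\in U^*$. It is *bad* if one of the following holds.

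- **(B1)** $E$ cannot execute it, and the first action that fails is controllable.
- **(B2)** For some $t$, $E$ executes the bursts before $c_t$ and reaches a state enabling no uncontrollable action, and $c_t$ is empty.
- **(B3)** $E$ executes it, it has infinitely many actions, and it violates $\varphi$.

By Definition IV.2, replacing bursts by $\sim$-equivalent ones does not affect whether a play is bad.

A *history* is a word $h_t=u_1\gamma\cdots u_t\gamma$, where $t\geq 0$ and $\gamma$ is a separator. The projection $h|V$ erases the actions of ports outside $V$. A *plan* is a tuple of functions $f_1,\dots,f_m$, where $f_i$ maps histories projected on $V_i$ to words over the controllable actions of $S_i$. Its *outcome* on $u_1,u_2,\dots$ is the play with
$$c_t=f_1(h_t|V_1)\cdots f_m(h_t|V_m).$$
The plan is *winning* if no outcome is bad. It is *regular* if every $f_i$ is computed by a finite automaton with outputs on its states.

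**Lemma A.1.** Every solution yields a winning plan that describes its behaviour under the priority scheduler. A finite solution yields a regular plan.

*Proof.* Run the components upstream of $S_i$ on $h|V_i$ under the priority scheduler, without the plant. Let $f_i(h|V_i)$ be the word of controllable actions of $S_i$ in the last turn. Let it be empty if some turn diverges. For a finite network, this function is computed by a finite automaton.

By (Loc), (R1) and (R2), an outcome follows an execution of the closed system for as long as its uncontrollable actions are executable. Then (R1), (R3) and (R4) exclude (B1), (B2) and (B3), respectively. ∎

Write a play as the infinite word $c_0\gamma_Cu_1\gamma_Ec_1\gamma_C\cdots$. The bad plays are recognised by a Büchi automaton $\mathcal B$ with $n=|S|\cdot2^{O(|\varphi|)}$ states, which tracks $E$ and guesses the violated condition. The *profile* of a finite word records, for each pair of states of $\mathcal B$, whether the word has a run between them, and whether it has one through an accepting state.

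**Lemma A.2.** A winning plan stays winning if each value of $f_i$ is replaced by a fixed shortest word over the actions of $S_i$ with the same profile. There are at most $3^{n^2}$ such representatives for each $i$, and each has length below $3^{n^2}$.

*Proof.* Replacing factors by factors with the same profile preserves acceptance by $\mathcal B$. Equality of profiles is a congruence with at most $3^{n^2}$ classes. Hence the prefixes of a shortest representative have distinct profiles. ∎

**Lemma A.3.** Without an information fork, the existence of a winning plan is decidable in $(k+1)$-fold exponential time. If one exists, a regular one can be constructed.

*Proof.* Let the distinct views be $V^1\subset\dots\subset V^k$, and put $V^{k+1}=K$. Let $\Sigma_j$ consist of $\gamma$ and the actions of the ports in $V^j$. Group the functions with view $V^j$ into one function $g_j$. By Lemma A.2, we may regard $g_j$ as a labelling of the tree $\Sigma_j^*$ by a finite alphabet. Only its labels at histories matter.

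Let $T_{k+1}$ be the set of labellings of $\Sigma_{k+1}^*$ by $k$-tuples in which no branch with infinitely many $\gamma$ spells a bad play. Running $\mathcal B$ universally gives a co-Büchi tree automaton for $T_{k+1}$ with $O(n)$ states.

For a set $T$ of labellings of $\Sigma_{j+1}^*$, let $\mathrm{nar}(T)$ be the set of labellings of $\Sigma_j^*$ whose pullback along the projection $\Sigma_{j+1}^*\to\Sigma_j^*$ lies in $T$. An automaton for $T$ becomes an alternating automaton for $\mathrm{nar}(T)$ when each move in a direction outside $\Sigma_j$ is replaced by a move that stays at the current node. The two automata have the same run trees. By (F1), the result can be made nondeterministic at the cost of one exponential.

Put $T_k=\mathrm{nar}(T_{k+1})$. For $j<k$, obtain $T_j$ from $T_{j+1}$ by projecting away the last label component and applying $\mathrm{nar}$. By induction, a labelling lies in $T_j$ iff some $g_{j+1},\dots,g_k$ complete it, after pullback, to a member of $T_{k+1}$. So a winning plan exists iff $T_1\neq\emptyset$.

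There are $k$ applications of (F1). The automaton for $T_1$ thus has $(k+1)$-fold exponential size and $k$-fold exponentially many priorities, and (F2) gives the time bound.

Finally, choose a regular $g_1\in T_1$ by (F2). The labellings $g_2$ that complete it to a member of $T_2$ form a nonempty regular tree language, so we can choose a regular one. Continue up to $g_k$. ∎

### B. From Plans to Networks

Our networks communicate by *flooding*. During a turn, each component holds a set of facts and sends each of them once on every outgoing link. The set is emptied at $\gamma_C$. If finitely many facts are generated, flooding terminates under every schedule, and each fact reaches everyone downstream of its source. With unbounded memory, a fact may be a long word, sent letter by letter.

**Lemma A.4.** Suppose there is no action fork. Let $f$ be a winning plan. Let $\lambda:U^*\to U^*$ satisfy $\lambda(u)\sim u$, and apply it to histories burst by burst. Suppose that after every history $h$, by flooding finitely many facts, each actuator of $S_i$ can determine
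$$w_i=f_i(\lambda(h)|V_i).$$
Then there is a solution that performs a shuffle of $w_1,\dots,w_m$ in that turn. It is finite if $f$ has finite range and this procedure uses finite memory.

*Proof.* The actuators of $S_i$ flood $w_i$. Whenever an actuator performs a letter of $w_i$, it floods an acknowledgement naming $i$ and the position. An actuator enables one of its letters of $w_i$, once, when it holds:

- the acknowledgements of all earlier letters of $w_i$;
- the word $w_j$ and all its acknowledgements, for each cluster $S_j$ strictly upstream.

Run this network without the plant. Only finitely many facts arise in a turn, so (R2) holds. The turn cannot end early, since the first unperformed letter of $w_1\cdots w_m$ would then be enabled.

The turn thus performs a shuffle in which $w_j$ precedes $w_i$ whenever $S_j$ is strictly upstream of $S_i$. As there is no action fork, letters of incomparable clusters are independent. So the shuffle is equivalent to $w_1\cdots w_m$.

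Every play of the network is therefore equivalent, burst by burst, to the outcome of $f$ on $\lambda(u_1),\lambda(u_2),\dots$. Hence it is not bad. A violation of (R1), (R3) or (R4) would extend to a play of the network satisfying (B1), (B2) or (B3), respectively. ∎

For unbounded memory, we need a normal form $\lambda$ on which all actuators agree.

**Lemma A.5.** Suppose there is no information fork and no order fork. There is a map $\lambda$ with $\lambda(u)\sim u$ such that, for each actuator $q$, the word $\lambda(u)|V_q$ is computable from the words $u|K_r$ with $r\in\mathrm{Up}(q)$.

*Proof.* With $V^1,\dots,V^{k+1}$ as in Lemma A.3, let $D_j=D[V^1]\cup\dots\cup D[V^j]$. Let $\sim_j$ be the equivalence that $D_j$ defines on words over the ports in $V^j$.

*Claim.* If $w$ is a word over $V^{j+1}$ and $v\sim_j w|V^j$, then some $w'\sim_{j+1}w$ has $w'|V^j=v$.

It suffices to lift one swap. Let $w=x\,\ell\,y\,\ell'z$, where the ports of $\ell,\ell'$ lie in $V^j$ and are unrelated by $D_j$, and $y$ uses no port in $V^j$. Let $y_1$ be the subword of $y$ formed by the letters reachable from $\ell$ through a left-to-right chain of $D_{j+1}$-dependent letters. Let $y_2$ be the rest. Then $\ell y\sim_{j+1}y_2\ell y_1$.

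Suppose $\ell'$ depended on a letter of $\ell y_1$. The ports of $\ell$ and $\ell'$ would be joined by a $D_{j+1}$-walk with no inner port in $V^j$. No edge of this walk lies in $D_j$, because such an edge has both ends in $V^j$. So all its edges lie in $D[V^{j+1}]$. Expanding them into $D$-paths puts the two ports in $D[V^j]$, a contradiction. Hence $w'=x\,y_2\,\ell'\ell\,y_1z$ proves the claim.

Let $\lambda_j(u)$ be the lexicographically least $v\sim_j u|V^j$ that, for $j>1$, satisfies $v|V^{j-1}=\lambda_{j-1}(u)$. It exists by the claim. Put $\lambda=\lambda_{k+1}$. Then $\lambda(u)|V^j=\lambda_j(u)$. Also $\lambda(u)\sim u$, because $D_{k+1}$ contains all dependent pairs of ports.

By (F3) and induction on $j$, the word $\lambda_j(u)$ is computable from the projections of $u$ on the pairs in $D_j$. As there is no order fork, each such pair is covered at every actuator with view $V^j$. ∎

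### C. Undecidability

In all reductions the goal is *true*, and actions and transitions that are not mentioned are absent. Two uncontrollable actions, $\mathsf{idle}$ and $\mathsf{late}$, are placed on one port. The state *ok* has only an $\mathsf{idle}$ loop. The state *dead* has no transitions, and $\mathsf{late}$ always leads to it. By (R1)–(R3), a solution never lets the plant reach *dead*. It therefore never ends a turn where $\mathsf{late}$ is enabled.

**Lemma A.6.** With an action fork, the existence of a solution and the existence of a finite solution are both undecidable.

*Proof.* Let $p,q$ be the fork. Given a rational relation $R\subseteq C_p^*\times C_q^*$, take as the plant a complete deterministic automaton for the language $\Lambda$ of (F4). Enable $\mathsf{late}$ in its accepting states, and add an $\mathsf{idle}$ loop to its other states. The instance has no independent actions.

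If $(x,y)\notin R$, let $p$ perform $x$ and $q$ perform $y$ in the first turn, and nothing afterwards. No shuffle of $x$ and $y$ lies in $\Lambda$, so this is a finite solution.

Conversely, consider the first turn of a solution. The set $Z=\mathrm{Up}(p)\cap\mathrm{Up}(q)$ contains neither $p$ nor $q$. Run it until it is silent. It stays silent, as it has no incoming links.

The sets $\mathrm{Up}(p)\setminus Z$ and $\mathrm{Up}(q)\setminus Z$ are disjoint and have no links between them. Choose a maximal run of each, finite by (R2). Let $x$ and $y$ be their words of controllable actions. The two runs can be interleaved arbitrarily, after which $p$ and $q$ stay silent until the turn ends.

Thus every shuffle of $x$ and $y$ is a possible first burst. None lies in $\Lambda$, so $(x,y)\notin R$. The lemma follows from (F4). ∎

The remaining reductions use questions. The plant *asks* $q$ by entering a state that enables only the possible answers of $q$. It *asks $p$ and $q$* by entering a state that enables only their answers and expects one from each, in either order, with $\mathsf{late}$ enabled between the two. Rejected answers lead to *dead*. Accepted answers lead to *ok*, unless stated otherwise. By (R3) and the observation about $\mathsf{late}$, a solution must give a complete accepted answer in the next controller turn.

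Questions respect $D$. The two answers commute and lead to a state with no controllable action. The actions $\mathsf{late}$ and $\mathsf{idle}$ never occur next to an uncontrollable action of another port.

**Lemma A.7.** With an information fork, the existence of a solution and the existence of a finite solution are both undecidable.

*Proof.* Choose ports $a\in V_p\setminus V_q$ and $b\in V_q\setminus V_p$, and take a set of Wang tiles. The plant repeats the following step. It emits a direction, $\rightarrow$ or $\uparrow$, on each of $a$ and $b$, in either order. It then asks $p$ and $q$ for one tile each.

While only one direction has been emitted, every tile action leads to a sink in which all directions and tiles loop. The plant respects $D$.

The plant remembers the previous tile of $p$. It also tracks the difference $\delta$ between the numbers of $\rightarrow$ on the two ports after each step, until $|\delta|$ first exceeds one. It accepts the answers, and starts the next step, if both of the following hold:

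- from the second step on, the tile of $p$ matches its previous tile in the direction emitted on $a$;
- if $\delta$ is still tracked and equals zero, the two tiles are equal.

Given a tiling, a monitor of $a$ upstream of $p$ tracks the position described by its directions. After each burst containing such a direction, it floods the tile at that position, and $p$ plays it. The same is done for $b$ and $q$. This is a solution, and it can be made finite if the tiling is periodic.

Conversely, take a solution, and let the environment emit both directions of one step in each burst. By Lemma A.1, the latest answer of $p$ is a function $F(x)$ of the word $x$ emitted on $a$. That of $q$ is a function $F'(y)$ of the word $y$ emitted on $b$.

The second test gives $F(x)=F'(y)$ when $y$ equals $x$ or differs from it by one adjacent swap. So $F(x)$ depends only on the endpoint of $x$. By the first test, $F$ tiles a quadrant, and by compactness the tiles can tile the plane.

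If the solution is finite, $F$ is computed by a finite automaton. Two words $\rightarrow^i$ and $\rightarrow^j$ with $i<j$ reach the same state, so the tiling has horizontal period $j-i$ beyond column $i$. The same holds vertically, which gives a periodic tiling of the plane. Both claims now follow from (F5). ∎

**Lemma A.8.** With an order fork, the existence of a solution is undecidable.

*Proof.* Let $p,q,a,b$ be the fork. Then $a\ne b$, since every single port in $V_q$ is covered at $q$. Take an instance $g_0,g_1:A_1^*\to A_2^*$ of Post's correspondence problem. Place $A_1$ and an end marker $\mathsf{end}_a$ on port $a$, and place $A_2$ and $\mathsf{end}_b$ on port $b$. Let
$$L_i=\{x\,g_i(x):x\in A_1\}^+\,\mathsf{end}_a\,\mathsf{end}_b .$$
The instance has no match iff no word of $L_0$ has the same projections on $a$ and on $b$ as a word of $L_1$. Call a bit $i$ *correct* for $w$ if $w\notin L_{1-i}$.

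Fix a $D$-path from $a$ to $b$ with no inner port in $V_p$, and give each inner port a filler action. Obtain $\hat w$ from $w$ by inserting these fillers, in the order of traversal, wherever $w$ changes port. Consecutive actions of $\hat w$ are dependent, so a plant that emits only prefixes of such words respects $D$. Also $\hat w|V_p=w$.

*Case 1: $p=q$.* The plant emits $\hat w$ for some $w\in L_0\cup L_1$ and asks $q$ for a correct bit.

Let the environment emit $\hat w$ in one burst. Each component upstream of $q$ sees at most one of the two projections. By (Loc), the answer depends only on these projections, so a solution excludes a match.

If there is no match, monitors of $a$ and $b$ flood what they see. Once both end markers have arrived, $q$ answers $1$ iff the projections are those of a word of $L_1$. This is a solution.

*Case 2: $p\ne q$.* We may assume that the path has an inner port, since otherwise $q,q,a,b$ is an order fork. The plant now has two modes, distinguished by its first action.

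- In *test mode*, it emits the filler of the inner port next to $a$, followed by $\hat w$ for some $w\in L_0\cup L_1$. It asks $p$ and $q$ for bits, and accepts if the bit of $p$ is correct.
- In *free mode*, it emits any shuffle of a word of $A_1^*\mathsf{end}_a$ and a word of $A_2^*\mathsf{end}_b$. It asks $p$ and $q$ for bits, and accepts if they are equal.

In free mode the plant remembers only which end markers have occurred, so it respects $D$.

Let $w\in L_i$. The test burst for $w$ and the free burst $w$ have the same projection on $V_p$. By (Loc), $p$ answers $i$ to both. Hence $q$ answers $i$ to the free burst $w$. This answer depends only on the two projections, so a solution excludes a match.

If there is no match, both actuators follow the rule of Case 1, which is possible because $a,b\in V_p\subseteq V_q$. ∎

**Lemma A.9.** With a sensor fork, the existence of a finite solution is undecidable.

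*Proof.* Let $q,J$ be the fork. Take a minimal subset of $V_q\cap J$ that is not covered at $q$, and name its ports $1,\dots,d$. Then $d\ge2$. Every component upstream of $q$ misses one of these ports. For each $i$, some $r_i\in\mathrm{Up}(q)$ monitors all of them except $i$.

Fix a closed $D$-walk in $J$ that starts at port $1$ and visits all of $1,\dots,d$. Encode a letter $\sigma\in\Omega^d$ by one action for each position of the walk. The action is a copy of $\sigma_j$ at the first visit to port $j$, and a filler elsewhere. Let $\hat w$ be the resulting encoding of a word $w$.

Given regular $L_0,L_1\subseteq(\Omega^d)^*$, the plant emits $\hat w$ for an arbitrary $w$, followed by an end marker on port $1$. It then asks $q$ for a bit $i$ with $w\notin L_{1-i}$. Consecutive emitted actions are dependent, so the plant respects $D$.

Suppose $\mu_1,\dots,\mu_d$ separate the languages. Component $r_i$ decodes $\pi_i(w)$, maintains its image under $\mu_i$, and floods this value in every turn. Component $r_2$ also reports the end marker. On that report, $q$ answers $1$ iff the tuple of values is that of a word of $L_1$. This is a finite solution.

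Conversely, take a finite solution, and let the environment emit the whole word in one burst. For each $r\in\mathrm{Up}(q)$, choose a port $i(r)\in\{1,\dots,d\}$ that $r$ misses. The transformation that $\hat w$ induces on the states of $M_r$ is a morphic image of $\pi_{i(r)}(w)$. Let $\mu_i$ be the product of these morphisms over all $r$ with $i(r)=i$.

By (Loc), the tuple $(\mu_i(\pi_iw))_i$ determines the answer of $q$. That answer is $b$ on $L_b$, so the languages are separable. The lemma follows from Theorem VI.3. ∎

### D. Proofs of the Classification Theorems

*Proof of Theorem VI.1.* Lemmas A.6, A.7 and A.9 give undecidability in the presence of a fork.

Suppose none of the three forks is present. By Lemma A.1, any solution yields a winning plan. By Lemma A.3, we can decide within the stated time whether a winning plan exists, and if so construct a regular one, $f$. It remains to turn $f$ into a finite solution.

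Let $J_1,\dots,J_l$ be the subsystems, and put $\lambda(u)=(u|J_1)\cdots(u|J_l)$. Then $\lambda(u)\sim u$, and
$$\lambda(u)|V_i=\big(u|(V_i\cap J_1)\big)\cdots\big(u|(V_i\cap J_l)\big).$$

As there is no sensor fork, each set $V_i\cap J_t$ is monitored by one component upstream of $S_i$. During the environment's turn, this component computes the transformation that $u|(V_i\cap J_t)$ induces on the automaton for $f_i$. It floods the result in the following controller turn.

Each actuator of $S_i$ stores the current state of that automaton. It applies the $l$ transformations in order, followed by $\gamma$, and reads off $f_i(\lambda(h)|V_i)$. In the first turn it reads the value at the initial state. All this uses finite memory, so Lemma A.4 gives a finite solution. ∎

*Proof of Theorem VI.2.* Lemmas A.6, A.7 and A.8 give undecidability in the presence of a fork.

Otherwise, by Lemmas A.1 and A.3, it again suffices to implement a regular winning plan $f$. Each component records its observation of the latest burst and floods it. With $\lambda$ from Lemma A.5, each actuator of $S_i$ computes $\lambda(h)|V_i$, and hence $f_i(\lambda(h)|V_i)$. Lemma A.4 gives a solution, and every step of each component is computable. ∎
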